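# Learning to Combine Algorithms: The Value of Computing Past the First Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combination of solvers can specialize to its domain by learning from the instances it is asked to solve. We study how much processor time this learning must waste. A fixed number $n\ge2$ of deterministic algorithms, with a known time limit and no switching overhead, share one processor and solve $T$ instances. Regret is the expected time spent in excess of the best fixed schedule. We consider two models. If the learner may keep running algorithms on a solved instance, and pays for that time, the minimax regret is $T^{3/5}$ up to logarithmic factors. If it must stop at the first answer, the exponent is at least $2/3$ for $n\ge3$, and it lies between $3/4-2/n$ and $3/4-1/(16n-20)$. The upper bounds hold for every sequence of instances fixed in advance. The lower bounds hold already for independent, identically distributed instances. Therefore, with three or more algorithms, a minimax optimal learner has to work on instances that it has already solved.

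## 1 Introduction

Different solvers for one problem are fast on different instances. Interleaving them can be much faster than running any one of them, but the right schedule depends on the domain. The domain is usually unknown when the system is built. It has to be learned during use, with the same processor time that the schedule is supposed to save.

Petrik [1] computes optimal schedules for a known distribution of instances, and suggests reinforcement learning for one that is unknown or changing. His analysis assumes that each instance is solvable by exactly one algorithm. In that case, solving an instance reveals all of its running times. In general, the first algorithm to finish hides the running times of the others. The best schedule depends on their joint distribution, and it is not clear what it costs to learn enough about it.

Schedules learned from complete tables of running times are studied in [2,3]. The closest work to ours is that of Streeter, Golovin and Smith [4], who pose the online problem. Their learner occasionally runs all algorithms, as in label-efficient prediction [5], and has regret of order $T^{2/3}$ on a fixed time grid. Other learners compete with a constant multiple of the optimum [6], with a finite list of time allocators [7], or with the choice of a single algorithm per instance [8]. On a fixed grid, bandit algorithms also give regret of order $\sqrt T$, but with a factor that grows with the resolution. We compete with all schedules, and our bounds do not depend on a resolution.

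The answer depends on whether the learner may use *overtime*, that is, computation on an instance that is already solved. Table 1 summarizes the results.

**Table 1.** Bounds on the exponent of $T$ in the minimax regret, for fixed $n$, under assumptions A1–A4 below.

| Model | Lower bound | Upper bound |
|---|---|---|
| Overtime, $n\ge2$ | $3/5$ | $3/5$ |
| No overtime, $n=2$ | $3/5$ | $2/3$ |
| No overtime, $n\ge3$ | $\max\{2/3,\ 3/4-2/n\}$ | $3/4-1/(16n-20)$ |

Section 2 defines the framework. Section 3 gives an explicit learner that uses overtime and shows that its exponent is optimal. Section 4 treats learners without overtime. The upper bound there is an existence result. Earlier techniques are credited where they are used.

## 2 General Framework

The assumptions of the model are:

- A1 Deterministic algorithms $a_1,\dots,a_n$, $n\ge2$, share one processor. They can be suspended and resumed without overhead.
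- A2 An instance $q$ has running times $Ts_i(q)\in(0,1]\cup\{\infty\}$, at least one of them finite. Thus the time limit is known and is scaled to 1.
- A3 The learner observes only whether and when the algorithms that it runs terminate.
- A4 The instances $q_1,\dots,q_T$ are arbitrary and are fixed in advance. The number $T\ge2$ is known. Each instance must be solved before the next one arrives.

As in [1], a *schedule* $\mathcal S$ consists of resource allocation functions $r_i(t)\ge0$ with $\sum_i r_i(t)\le1$. Put $x_i(t)=\int_0^t r_i$. The solution time $G_{\mathcal S}(q)$ is the least $t$ such that $x_i(t)\ge Ts_i(q)$ for some $i$.

A *learner* may be randomized. In round $t$ it works on $q_t$, running one algorithm at a time and switching finitely often. Its *regret* is

$$\mathbf E[\text{total processor time used}]-\inf_{\mathcal S}\sum_{t=1}^T G_{\mathcal S}(q_t).$$

The *minimax regret* is the infimum over learners of the supremum over sequences. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$.

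### 2.1 Discretization

Let $M$ be the power of two with $T\le M<2T$. Cut the run of each algorithm into $M$ *slices* of length $1/M$. An instance is represented by the vector $z$ with $z_i=\lceil M\,Ts_i(q)\rceil$, and $z_i=M+1$ if $Ts_i(q)=\infty$.

A *state* $y\in\{0,\dots,M\}^n$ counts the slices executed, and its *layer* is $\sum_i y_i$. A *path* $\gamma=(y^0,\dots,y^{nM})$ leads from $(0,\dots,0)$ to $(M,\dots,M)$ one slice at a time. Define

$$O_y=\{z: z_i>y_i\text{ for all }i\},\qquad \chi_z(y)=\mathbf 1[z\in O_y],\qquad C(\gamma,z)=\frac1M\sum_{j<nM}\chi_z(y^j).$$

Following $\gamma$ until the instance is solved takes time at most $C(\gamma,z)\le n$. It reveals $\chi_z(y^j)$ for every $j$.

**Lemma 1.** *For every schedule $\mathcal S$ there is a path $\gamma$ with $C(\gamma,z)\le G_{\mathcal S}(q)+n/M$ for all instances.*

*Proof.* Label the $j$-th slice of $a_i$ by $\inf\{t:x_i(t)>(j-1)/M\}$, and execute the slices in the order of their labels. Suppose $\mathcal S$ solves $q$ at time $t$ through $a_i$. Then slice $z_i$ of $a_i$ has label at most $t$. The number of slices with such labels is at most $\sum_l(Mx_l(t)+1)\le Mt+n$. □

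Hence it suffices to compete with paths, at a total loss of at most $n$.

We also use the standard dyadic decomposition of $\{1,\dots,2M\}^n$. A *box* is a product of dyadic intervals, and its *shape* is the vector of their lengths. Put

$$\Gamma=(2+\log_2M)^n,\qquad \Lambda=n\ln(M+1).$$

There are $e^\Lambda$ states and $\Gamma$ shapes. The boxes of one shape form a partition. Each $O_y$ is a disjoint union of at most $\Gamma$ boxes. Let $\varphi(y)$ be the indicator vector of the boxes in this union, and let $\psi(z)$ be that of the boxes containing $z$. Then

$$\chi_z(y)=\langle\varphi(y),\psi(z)\rangle,\qquad \|\varphi(y)\|^2\le\Gamma,\qquad\|\psi(z)\|^2\le\Gamma. \tag{1}$$

### 2.2 A Tool for Lower Bounds

In the lower bounds, instances are drawn independently from a distribution $P$ on a known finite set. We use integer running times with a limit $B$, and divide all times by $B$.

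Call the possible finite running times of an algorithm its *checkpoints*. A learner can postpone the work on an algorithm until it is about to reach a checkpoint, and can omit work beyond the last one. This preserves its observations and does not increase its time. We therefore assume that every move takes one algorithm to its next checkpoint.

An *action* $A$ is a deterministic strategy of this kind for one round. Let $Q_P^A$ be the distribution of its observations, and let

$$\Delta_P(A)=\frac1B\Big(\mathbf E_P[\text{time used by }A]-\inf_{\mathcal S}\mathbf E_P[G_{\mathcal S}]\Big).$$

Until the first termination an action follows a fixed schedule, so $\Delta_P(A)\ge0$. The next lemma is the usual change-of-measure argument.

**Lemma 2.** *Let $P_0$ and $P_x$, $x\in X$, be distributions, where $|X|\ge4$. Let $\mathcal A_x$ be disjoint sets of actions. Suppose that $\Delta_{P_x}(A)\ge g$ whenever $A\notin\mathcal A_x$, and that every action satisfies*

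$$\frac1{|X|}\sum_x \mathrm{KL}(Q^A_{P_0}\|Q^A_{P_x})\le\alpha+\rho\,\Delta_{P_0}(A).$$

*If $\alpha T\le1/16$, then every learner has expected regret at least $\min\{gT/2,\ 1/(16\rho)\}$ under one of these distributions.*

*Proof.* The expected regret under $P$ is at least $\mathbf E_P\sum_t\Delta_P(A_t)$. Suppose this is below $1/(16\rho)$ for $P_0$. By the chain rule, the divergence between the whole histories under $P_0$ and $P_x$ is at most $1/8$ on average over $x$. By the inequalities of Pinsker and Jensen, their total variation distance is at most $1/4$ on average.

Under $P_0$, the expected fraction of rounds with $A_t\in\mathcal A_x$ is at most $1/4$ on average over $x$. So for some $x$ it is at most $1/2$ under $P_x$, and the regret is at least $gT/2$. □

We bound the divergences by

$$\mathrm{KL}(Q\|Q')\le\sum_o\frac{(Q(o)-Q'(o))^2}{Q'(o)}. \tag{2}$$

## 3 Learning with Overtime

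In the *overtime model*, the learner may continue to run algorithms after the instance is solved. This time is charged like any other. We denote the minimax regret by $R_{\rm ov}(T)$.

### 3.1 Scheduling Algorithm

**Theorem 1.** *Under A1–A4,*

$$R_{\rm ov}(T)\le4n(\Gamma\Lambda)^{2/5}T^{3/5}=O\big(T^{3/5}(\log T)^{2(n+1)/5}\big).$$

The learner is entropic mirror descent over flows [9], with a regularized form of the loss estimate for linear bandits [10]. Regularization makes the variance independent of the dimension, but it introduces a bias. The main idea is to use overtime only to cancel this bias. That needs much less overtime than estimating the whole loss.

An *audit* runs every algorithm until it terminates or reaches the time limit. It reveals $z$ and costs at most $n$. Set

$$p=(\Gamma\Lambda/T)^{2/5},\qquad\lambda=\sqrt p,\qquad\eta=p^{3/2}/\Gamma.$$

Let $\mathcal W$ be the convex hull of the indicator vectors of paths, indexed by the states of layers $0,\dots,nM-1$. Each $w\in\mathcal W$ is a probability distribution on every layer. Let

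$$\mathrm D(w,w')=\sum_y\Big(w(y)\ln\frac{w(y)}{w'(y)}-w(y)+w'(y)\Big).$$

> Let $w_1$ minimize $\sum_y w(y)\ln w(y)$ over $\mathcal W$. For $t=1,\dots,T$:
>
> 1. Draw a path $(Y^0,Y^1,\dots)$ that visits each state $y$ with probability $w_t(y)$. Follow it until the current instance $z$ is solved.
> 2. Independently, with probability $p$, audit the instance and set $\xi=1$. Otherwise set $\xi=0$.
> 3. For each layer $j$, let $\Sigma_j=\sum_{y\text{ in layer }j}w_t(y)\varphi(y)\varphi(y)^{\top}$ and $v_j=\chi_z(Y^j)\varphi(Y^j)+\xi\,\psi(z)/\lambda$.
> 4. For each $y$ in layer $j$, let $\hat\chi_t(y)=\varphi(y)^{\top}(\Sigma_j+\lambda I)^{-1}v_j$.
> 5. Let $w'(y)=w_t(y)e^{-\eta\hat\chi_t(y)}$, and let $w_{t+1}$ minimize $\mathrm D(\cdot,w')$ over $\mathcal W$.

**Fig. 1.** Algorithm 1

A round requires matrix inversions and one convex minimization over unit flows, all of size $T^{O(n)}$.

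*Proof.* If $p>1/4$, any fixed path has regret at most $nT\le4npT$, which is the claimed bound. So let $p\le1/4$. We first establish three properties of the estimate, conditionally on the past.

*It is unbiased.* By (1), $\mathbf E[\chi_z(Y^j)\varphi(Y^j)]=\Sigma_j\psi(z)$. Since $p/\lambda=\lambda$, we get $\mathbf E[v_j]=(\Sigma_j+\lambda I)\psi(z)$. Hence $\mathbf E[\hat\chi_t(y)]=\chi_z(y)$.

*It is bounded.* We have $\|v_j\|\le2\sqrt\Gamma/\lambda$, so $|\hat\chi_t(y)|\le2\Gamma/p$. Thus $\eta|\hat\chi_t(y)|\le2\sqrt p\le1$.

*Its second moment is small.* We have $\mathbf E\|v_j\|^2\le2\Gamma+2p\Gamma/\lambda^2=4\Gamma$. Also $s/(s+\lambda)^2\le1/(4\lambda)$ for all $s\ge0$. Therefore

$$\mathbf E\sum_{y\text{ in layer }j}w_t(y)\hat\chi_t(y)^2=\mathbf E\big[v_j^{\top}\Sigma_j(\Sigma_j+\lambda I)^{-2}v_j\big]\le\frac{\Gamma}{\sqrt p}. \tag{3}$$

An estimate from audits alone would have second moment $1/p$. This difference is the source of the improved exponent.

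Now let $w$ be the indicator vector of any path. Direct expansion gives

$$\eta\langle w_t-w,\hat\chi_t\rangle=\mathrm D(w,w_t)-\mathrm D(w,w')+\mathrm D(w_t,w').$$

The Pythagorean inequality for Bregman projections gives $\mathrm D(w,w')\ge\mathrm D(w,w_{t+1})$. Since $e^{-s}-1+s\le s^2$ for $|s|\le1$, we have $\mathrm D(w_t,w')\le\eta^2\sum_yw_t(y)\hat\chi_t(y)^2$. By the optimality of $w_1$, the value $\mathrm D(w,w_1)$ is at most the sum of the entropies of the layers of $w_1$, which is at most $nM\Lambda$.

Sum over $t$, take expectations, use (3), and divide by $M$. The expected cost of the paths played exceeds that of any fixed path by at most

$$n\Big(\frac\Lambda\eta+\frac{\eta T\Gamma}{\sqrt p}\Big)=2npT.$$

The audits add at most $npT$, and Lemma 1 adds $n\le npT$. □

If each instance is known to be solvable by exactly one algorithm, as in [1], then $z$ is observed without an audit. With $\hat\chi_t=\chi_z$ and $\eta=\sqrt{\Lambda/T}$, the same argument gives regret $O(\sqrt{T\log T})$. The larger exponents below are thus caused by algorithms that solve the same instances.

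### 3.2 Lower Bound

**Theorem 2.** *For every $n\ge2$, $R_{\rm ov}(T)=\Omega(T^{3/5})$, even for independent, identically distributed instances.*

We make many cutoffs equally good and then improve one of them slightly, as in the lower bound for posted prices [11]. The construction has a parameter $d\in\{1,2\}$. Theorem 2 uses $d=1$, and Section 4.2 uses $d=2$.

Let $m\ge5$. There are $d$ *quick* algorithms with running times $U_i\in\{1,\dots,m,\infty\}$, and one *safe* algorithm with running time $Z\in\{m,2m\}$. Any further algorithms never terminate. Thus $B=2m$. Put

$$\kappa=\frac2{3m},\qquad\theta=1-\kappa,\qquad\varepsilon=\frac1{81m^2},$$

and note that $\theta^m\ge1/3$. Under $P_0$ the running times are independent, $Z$ is uniform, and $P_0[U_i>j]=\theta^j$ for $0\le j\le m$. Write $\delta_j$ for the unit mass at $j$. For $x\in X=\{1,\dots,m-1\}^d$ let

$$P_x=P_0+\varepsilon\,\bigotimes_{i\le d}(\delta_{x_i+1}-\delta_{x_i})\otimes(\delta_m-\delta_{2m}).$$

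Each affected point has $P_0$-mass at least $(\kappa/3)^d/2\ge2\varepsilon$, so $P_x\ge P_0/2$.

A move is a unit *step* of a quick algorithm or one of the two *blocks*, each of length $m$, of the safe one. Until the instance is solved, an action makes some number $r$ of steps, then the first block, then some number $N$ of steps, then the second block. Let $\mathcal A_x$ consist of the actions for which the quick algorithms have received exactly the allocations $x$ when this sequence reaches the second block.

**Lemma 3.** *Every action satisfies $2m\,\Delta_{P_0}(A)\ge N/54+\mathbf E_{P_0}[\text{overtime}]$. If $A\notin\mathcal A_x$, then $\Delta_{P_x}(A)\ge\varepsilon/4$.*

*Proof.* Under $P_0$, each step solves an unsolved instance with probability $\kappa$. So the expected solution time is

$$\frac{1-\theta^r}\kappa+\theta^r\Big(m+\frac12\Big(\frac{1-\theta^N}\kappa+\theta^Nm\Big)\Big)=\frac{3m}2+\frac m4\,\theta^r(1-\theta^N).$$

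The value $3m/2$ is attained when $N=0$. Since $r+N\le2m$, we have $\theta^r(1-\theta^N)\ge N\kappa/9$. This gives the first claim.

Passing to $P_x$ changes the probability of being unsolved in one state only: allocations $x$, with one block done. There it falls by $\varepsilon$. Hence the schedule that steps to $x$ and then runs both blocks costs $3m/2-\varepsilon m$. An action outside $\mathcal A_x$ can leave that state, while the instance is unsolved, only by a unit step. So it costs at least $3m/2-\varepsilon$. Finally, $\varepsilon(m-1)/(2m)\ge\varepsilon/4$. □

*Proof of Theorem 2.* Let $d=1$ and fix an action. Its observations partition the pairs $(U,Z)$ into cells of three kinds.

- Cells in which $Z$ is unknown. These have the same probability under $P_0$ and every $P_x$.
- Cells $\{U>u,\ Z=z\}$. Such a cell contains $(\infty,z)$, so there are at most two, each of $P_0$-probability at least $1/6$. Its probability changes only for $x=u$, and then by $\varepsilon$.
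- Cells $\{(j,z)\}$ with $j$ finite. Each has $P_0$-probability at least $\kappa/6$, which changes by $\varepsilon$ for at most two values of $x$.

Let $K$ be the number of cells of the third kind. By (2),

$$\sum_x\mathrm{KL}(Q^A_{P_0}\|Q^A_{P_x})=O\big(\varepsilon^2(1+mK)\big).$$

To bound $K$, consider a cell $\{(j,z)\}$.

- If $j\le r$, the first block is run in overtime on this instance. It contributes at least $m\kappa/6=1/9$ to the expected overtime.
- At most $N$ cells have $z=2m$ and $r<j\le r+N$.
- In all other cases the safe algorithm finishes first, and step $j$ is made in overtime. The action makes the same step on $(\infty,z)$, because it cannot tell the two instances apart earlier. This contributes at least $1/6$.

The contributions belong to different pairs of an instance and a move. So $K\le N+9\,\mathbf E_{P_0}[\text{overtime}]$, which is $O(m\Delta_{P_0}(A))$ by Lemma 3.

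Lemma 2 now applies with

$$\alpha=O(m^{-5}),\qquad\rho=O(m^{-3}),\qquad g=\Omega(m^{-2}).$$

Take $m$ to be a sufficiently large constant multiple of $T^{1/5}$, rounded up. The regret is $\Omega(\min\{Tm^{-2},m^3\})=\Omega(T^{3/5})$. □

## 4 Learning without Overtime

The *censored model* adds one assumption:

- A5 A round ends as soon as some algorithm terminates.

We denote its minimax regret by $R_{\rm cen}(T)$. Clearly $R_{\rm cen}(T)\ge R_{\rm ov}(T)$. In this model the learner cannot obtain the vector of running times at any price.

### 4.1 Upper Bound

**Theorem 3.** *Under A1–A5, for every fixed $n\ge2$,*

$$R_{\rm cen}(T)=O\big(T^{\frac34-\frac1{16n-20}}(\log T)^{2n+1}\big).$$

We use the information-theoretic analysis of Thompson sampling [12], with the passage to arbitrary sequences through the minimax theorem [13,14]. For independent samples, Castiglioni, Lunghi and Marchesi [15] learn a multivariate distribution function from one-bit queries with an exponent that does not depend on the dimension. The lemma below plays a similar role. It also exploits the observed termination time, which brings the exponent below $3/4$.

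A *test* consists of an index $i$ and thresholds $c_l\in\{0,\dots,2M\}$ for $l\ne i$. Its path runs each $a_l$, $l\neq i$, for $\min\{c_l,M\}$ slices, then $a_i$ for $M$ slices, and then the remaining slices. For every interval $I_i$, the observation determines whether the event

$$E=\{z_i\in I_i,\ \ z_l>c_l\text{ for all }l\ne i\} \tag{4}$$

occurred. If some $c_l>M$, this event is impossible. Write $Q_P^\tau$ for the distribution of the observation of test $\tau$ when $z$ has distribution $P$.

**Lemma 4.** *For every distribution $\bar P$ of $z$ and every $\delta\in(0,1]$, there is a random test $\tau$ such that for all distributions $P$ and all states $y$,*

$$\bar P(O_y)-P(O_y)\le\Gamma\delta+n8^n\Gamma^2\,\delta^{-2+\frac1{n-1}}\ \mathbf E_\tau\,\mathrm{KL}(Q_P^\tau\|Q_{\bar P}^\tau).$$

*Proof.* Let $h_l(I_l)=\bar P[z_l\in I_l]$. A *column* consists of an index $i$ and dyadic intervals $I_l$, $l\ne i$. Call it *heavy* if $\bar P[z_l\in I_l\text{ for all }l\ne i]\ge\delta$. Give it the weight

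$$\omega=\Big(\prod_{l\ne i}h_l(I_l)\Big)^{1/(n-1)}.$$

Fix $i$ and the lengths of the intervals. There are then at most $1/\delta$ heavy columns, and $\sum\omega^{n-1}\le1$. By Hölder's inequality their weights add up to at most $\delta^{-1+1/(n-1)}$. So the total weight $H$ of all heavy columns satisfies $H\le n\Gamma\delta^{-1+1/(n-1)}$.

Choose a heavy column with probability $\omega/H$. Write each of its intervals as $I_l=(c_l^-,c_l^+]$, and choose $c_l\in\{c_l^-,c_l^+\}$ uniformly and independently. This defines $\tau$.

Let $u=(\bar P(O_y)-P(O_y))/\Gamma$. We may assume $u>\delta$. Some box $I=I_1\times\dots\times I_n$ in the decomposition of $O_y$ has $\bar P(I)-P(I)\ge u$. Let $i$ minimize $h_i(I_i)$, and call the minimum $h$. Then $h\ge\bar P(I)\ge u$. The column of $I$ with index $i$ is heavy and has $\omega\ge h$.

By inclusion and exclusion, the indicator of $I$ is a signed sum of the indicators of the $2^{n-1}$ events (4) of this column. For one of them, $D=|P(E)-\bar P(E)|$ is at least $u/2^{n-1}$. Also $\bar P(E)\le h$. The divergence between Bernoulli distributions with means $a$ and $b$ is at least $(a-b)^2/(2\max\{a,b\})$. So the divergence for this test is at least

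$$\frac{D^2}{2(h+D)}\ge\frac{u^2}{4^nh},$$

since the left side increases with $D$. The test is chosen with probability at least $h/(2^nH)$. Hence $\mathbf E_\tau\mathrm{KL}\ge u^2/(8^nH)\ge\delta u/(8^nH)$, and the lemma follows. □

*Proof of Theorem 3.* Consider the game in which the learner chooses paths, observes the values $\chi_{z_t}(y^j)$, and pays

$$\sum_tC(\gamma_t,z_t)-\min_\gamma\sum_tC(\gamma,z_t).$$

Both players have finitely many pure strategies. By von Neumann's minimax theorem, it suffices to bound the expected payment when $(z_1,\dots,z_T)$ is drawn from an arbitrary known prior.

Let $\gamma^*$ be a best path for the random sequence, and let $Y_j^*$ be its state in layer $j$. Condition on the history before round $t$. Let $\bar P$ be the distribution of $z_t$, let $\pi_j$ be that of $Y_j^*$, and let $P_{j,y}$ be that of $z_t$ given $Y_j^*=y$.

With probability $\delta$, the learner plays the test of Lemma 4 for $\bar P$, at a cost of at most $n$. Otherwise it plays an independent sample from the conditional distribution of $\gamma^*$. The expected excess cost of this sample over $\gamma^*$ is

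$$\frac1M\sum_{j<nM}\sum_y\pi_j(y)\big(\bar P(O_y)-P_{j,y}(O_y)\big). \tag{5}$$

Let $J_{t,j}$ be the mutual information, given this history, between $Y_j^*$ and the choices and observations of round $t$. The learner's choices are conditionally independent of the sequence, so

$$J_{t,j}\ge\delta\sum_y\pi_j(y)\,\mathbf E_\tau\mathrm{KL}(Q^\tau_{P_{j,y}}\|Q^\tau_{\bar P}).$$

By the chain rule, $\sum_t\mathbf E[J_{t,j}]$ is at most the entropy of $Y_j^*$, and hence at most $\Lambda$. Apply Lemma 4 to (5), sum over $t$, and use Lemma 1. This gives

$$R_{\rm cen}(T)\le n\Big(1+\delta T+\Gamma\delta T+n8^n\Gamma^2\Lambda\,\delta^{-3+\frac1{n-1}}\Big).$$

Take $\delta=T^{-(n-1)/(4n-5)}$. Then $\delta^{-3+1/(n-1)}=\delta T=T^{3/4-1/(16n-20)}$. □

### 4.2 Three Algorithms

**Theorem 4.** *For every $n\ge3$, $R_{\rm cen}(T)=\Omega(T^{2/3})$, even for independent, identically distributed instances.*

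*Proof.* Use the construction of Section 3.2 with $d=2$. The observation is the move during which the instance is solved. Under $P_0$, each block has probability at least $1/18$ of being that move, and each step has probability at least $\kappa/18$.

An action passes through $N+1$ allocations of the quick algorithms between its two blocks. If $x$ is not among them, the observation has the same distribution under $P_x$ and $P_0$. If it is, two probabilities change by $\varepsilon$: those of the moves that enter and leave this state. When $N=0$, both moves are blocks. By (2) and Lemma 3,

$$\sum_x\mathrm{KL}(Q^A_{P_0}\|Q^A_{P_x})=O\big(\varepsilon^2(1+mN)\big)=O\big(\varepsilon^2(1+m^2\Delta_{P_0}(A))\big).$$

Since $|X|=(m-1)^2$, Lemma 2 applies with $\alpha=O(m^{-6})$, $\rho=O(m^{-4})$ and $g=\Omega(m^{-2})$. Take $m$ to be a sufficiently large constant multiple of $T^{1/6}$, rounded up. □

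### 4.3 Many Algorithms

**Theorem 5.** *Fix $n\ge3$ and let $k=\lfloor(n-1)/2\rfloor$. Then, even for independent, identically distributed instances,*

$$R_{\rm cen}(T)=\Omega\big(T^{\frac34-\frac1{k+1}}(\log T)^{-k}\big).$$

*In particular, the exponent is at least $3/4-2/n$.*

A learner has two ways to find a schedule that is better by $\varepsilon$. It can try nearly optimal schedules, or it can pay for more informative ones. A costly search among about $1/\varepsilon$ places leads to the exponent $3/4$, as in bilateral trade [16]. To rule out the first way, we need about $1/\varepsilon^2$ nearly optimal schedules that say nothing about each other. But a distribution has room for only $1/\varepsilon$ disjoint perturbations of mass $\varepsilon$.

We therefore add new mass, placed so that the nearly optimal schedules cannot locate it. We then subtract its sparse-grid approximation [17], so that other schedules rarely detect it.

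*Proof.* Let $b$ be large and even, and put

$$m=2^b,\quad s=m+1,\quad L=\tfrac{(k+1)b}2,\quad W=1+\tfrac{k(k+1)}2,\quad B=(W+1)s.$$

Note that $b\le L\le kb$. There are $k$ *pairs* of algorithms with running times in $\{1,\dots,s+1,\infty\}$. A *default* algorithm takes time $B$ on every instance. If $n$ is even, the remaining algorithm never terminates.

An action is a walk $y^0=0,y^1,\dots,y^N$ in $\{0,\dots,s+1\}^{2k}$ that raises one coordinate by one in each step, followed by the default algorithm. For a signed measure $\nu$ on running times, let $F_\nu(y)$ be the mass of the vectors that exceed $y$ in every coordinate. This function is linear in $\nu$ and multiplicative over products. The cost of the action under $\nu$ is

$$\sum_{j<N}F_\nu(y^j)+B\,F_\nu(y^N),\qquad\text{where }N+B=O(m). \tag{6}$$

Write $(u_i,v_i)$ for the allocations of pair $i$, and let $t_i=u_i+v_i$. A walk is *standard* if it raises $t_1$ to $s$, then $t_2$ to $s$, and so on up to $t_k$, and then stops.

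**Step 1: the base distribution.** Let $\sigma_0$ give weight 1 to the instance on which no paired algorithm terminates. For $i\le k$ and $1\le j\le s$, let it give weight $(k+1-i)/s$ to the instance on which pair $i$ has running times $(j,s+1-j)$ and the other pairs never terminate. Then

$$F_{\sigma_0}(y)=1+\frac1s\sum_i(k+1-i)(s-t_i)_+\ \in[1,W].$$

So the cost under $\sigma_0$ depends only on the sequence of pairs in which the steps are made. Every nonstandard sequence can be improved:

- If some $t_i$ ends above $s$, delete the last step of pair $i$. This saves at least 1.
- If some $t_i$ ends below $s$, append a step of pair $i$. This costs at most $W$ and saves at least $B/s=W+1$.
- Otherwise two adjacent steps are out of order, and exchanging them lowers one term of (6).

All costs are multiples of $1/s$. Hence the standard walks have a common cost, and every other walk costs at least $1/s$ more.

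Define a measure on the running times of one pair by

$$\beta=\delta_{(\infty,\infty)}+\frac1m\sum_{j=1}^{s+1}\big(\delta_{(j,\infty)}+\delta_{(\infty,j)}\big)+\frac2m\sum_{r=s}^{s+2}\sum_{j=1}^{r-1}\delta_{(j,r-j)}.$$

Its mass is $O(1)$. For $0\le u,v\le s+1$,

$$F_\beta(u,v)=1+\frac{2s+2-u-v}m+\frac2m\sum_{r=s}^{s+2}(r-1-u-v)_+,$$

which depends only on $u+v$.

Let $\zeta=c/m^2$, where the constant $c>0$ is so small that every walk costs at most $1/(2s)$ under $\zeta\beta^{\otimes k}$. Put $\sigma=\sigma_0+\zeta\beta^{\otimes k}$. Under $\sigma$, all standard walks have the same cost $C^*$, and all others cost at least $C^*+1/(2s)$.

Let $P_0$ be $\sigma$ divided by its mass, which is $\Theta(1)$. Then

$$\Delta_{P_0}(A)=\Omega(m^{-2})\quad\text{for every nonstandard }A. \tag{7}$$

**Step 2: measures for one pair.** For $x\in\{1,\dots,m\}$ put $x'=s-x$ and

$$d_x=(\delta_{x+1}-\delta_x)\otimes(\delta_{x'+1}-\delta_{x'}),\qquad\mu_x=|d_x|+\delta_{(x,\infty)}+\delta_{(\infty,x')}.$$

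The measure $d_x$ has mass 0, and $F_{d_x}(u,v)=\mathbf 1[(u,v)=(x,x')]$. The measure $\mu_x$ has mass 6, and

$$F_{\mu_x}(u,v)=\big(\mathbf 1[x>u]+\mathbf 1[x\ge u]\big)\big(\mathbf 1[x'>v]+\mathbf 1[x'\ge v]\big)+\mathbf 1[x>u]+\mathbf 1[x'>v].$$

For every $x$, this equals 6 when $u+v=0$ and equals 1 when $u+v=s$. For fixed $(u,v)$ it has at most four jumps as a function of $x$. Moreover, $\frac1m\sum_x\mu_x\le\beta$.

For $0\le\ell\le b$, let $\mu_x^\ell$ be the average of $\mu_{\tilde x}$ over all $\tilde x$ in the dyadic interval of length $m/2^\ell$ that contains $x$. Put $e_x^0=\mu_x^0$, and $e_x^\ell=\mu_x^\ell-\mu_x^{\ell-1}$ for $\ell\ge1$. Then $\mu_x=\sum_\ell e_x^\ell$, and the following hold.

(a) $|e_x^\ell|\le2^\ell\beta$ and $|F_{e_x^\ell}|\le6$.

(b) If $\ell\ge1$, then $e_x^\ell$ has mass 0, and $F_{e_x^\ell}(u,v)=0$ whenever $u+v\in\{0,s\}$.

(c) For fixed $(u,v)$, the fraction of $x$ with $F_{e_x^\ell}(u,v)\ne0$ is at most $8\cdot2^{-\ell}$.

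Property (a) holds because $0\le\mu_x^\ell\le2^\ell\beta$ and each $\mu_x^\ell$ has mass 6. Property (b) holds because the quantities being averaged do not depend on $x$. Property (c) is trivial for $\ell=0$. For $\ell\ge1$, a nonzero value requires a jump inside the interval of level $\ell-1$ around $x$, and at most four such intervals contain one.

**Step 3: the alternatives.** Let $X=\{1,\dots,m\}^k$. For $\ell\in\{0,\dots,b\}^k$ write $|\ell|=\sum_i\ell_i$. For $x\in X$ define

$$\nu_x=\sum_{|\ell|>L}\ \bigotimes_ie_{x_i}^{\ell_i}-\bigotimes_id_{x_i}.$$

By (b), its mass is 0. By (a) and $|d_{x_i}|\le\mu_{x_i}$,

$$\nu_x=\Big(\bigotimes_i\mu_{x_i}-\bigotimes_id_{x_i}\Big)-\sum_{|\ell|\le L}\bigotimes_ie_{x_i}^{\ell_i}\ \ge\ -(b+1)^k2^L\beta^{\otimes k}.$$

Set

$$\varepsilon=\frac{\zeta}{2(b+1)^k2^L}.$$

Then $\sigma+\varepsilon\nu_x\ge\sigma/2$. Let $P_x$ be this measure divided by its mass, which equals that of $\sigma$.

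By (a) and (c), every state $y$ satisfies

$$|F_{\nu_x}(y)|=O(b^k),\qquad\frac{|\{x:F_{\nu_x}(y)\ne0\}|}{|X|}\le(b+1)^k8^k2^{-L}+m^{-k}=O(b^k2^{-L}). \tag{8}$$

Now let $y$ lie on a standard walk. At most one pair has $t_i\notin\{0,s\}$. Every $\ell$ with $|\ell|>L\ge b$ has at least two nonzero entries. By (b), all these terms vanish at $y$. Thus, with $y_x=(x_i,s-x_i)_{i\le k}$,

$$F_{\nu_x}(y)=-\mathbf 1[y=y_x]\quad\text{on standard walks}. \tag{9}$$

**Step 4: the gap.** Let $\mathcal A_x$ be the set of standard walks that end at $y_x$. These sets are nonempty and disjoint. Consider costs under $\sigma+\varepsilon\nu_x$. By (6) and (9), the walks in $\mathcal A_x$ cost $C^*-\varepsilon B$, and the other standard walks cost $C^*$. By (8), a nonstandard walk costs at least $C^*+1/(2s)-O(\varepsilon mb^k)$. This is at least $C^*$ for large $m$, since $\varepsilon b^k=O(m^{-3})$. So Lemma 2 can be used with $g=\Omega(\varepsilon)$.

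**Step 5: the information.** The observation is the move that solves the instance. For each step of a walk, consider the instance on which the algorithm being run terminates at the end of that step and no other paired algorithm terminates. Its $\sigma$-weight is at least $\zeta/m$. The default algorithm is reached on an instance of weight at least 1. So every observation has probability $\Omega(m^{-3})$ under every $P_x$.

The probability of a step is a difference of two consecutive values of $F$, and that of the default algorithm is the last value. Hence (2) gives

$$\mathrm{KL}(Q^A_{P_0}\|Q^A_{P_x})=O\Big(m^3\varepsilon^2\sum_{j\le N}F_{\nu_x}(y^j)^2\Big).$$

For a standard walk, (9) shows that the average over $x$ is $O(m^{3-k}\varepsilon^2)=O(m^{-2k-2})$. For any other walk, (8) shows that it is $O(m^4\varepsilon^2b^{3k}2^{-L})=O(b^k2^{-3L})$. In view of (7), Lemma 2 applies with

$$\alpha=O(m^{-2k-2}),\qquad\rho=O(m^2b^k2^{-3L}),\qquad g=\Omega(m^{-2}b^{-k}2^{-L}).$$

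Let $m$ be the least power of 4 for which $m^{2k+2}$ exceeds a sufficiently large constant multiple of $T$. Then $\alpha T\le1/16$ and $2^{4L}=m^{2k+2}=\Theta(T)$. Both $gT$ and $1/\rho$ are $\Omega(T^{3/4}m^{-2}b^{-k})$. Since $m^2=\Theta(T^{1/(k+1)})$, $b=O(\log T)$ and $k+1\ge n/2$, the theorem follows. □

## 5 Conclusion

We studied the cost of learning a schedule for a fixed number of deterministic algorithms with a known time limit. With overtime, the minimax regret is $T^{3/5}$ up to logarithmic factors. Without it, the exponent is strictly larger for every $n\ge3$, and it approaches $3/4$ at the rate $\Theta(1/n)$. Stopping at the first answer is the natural rule for a single instance, but it increases the worst-case regret over a sequence by a power of $T$.

Several questions remain open. We have not determined the exact exponent of the censored model for any particular $n$, and Theorem 3 does not give an efficient learner. In both upper bounds, the power of the logarithm grows with $n$. The bounds are therefore informative for few algorithms and many instances, and the best joint dependence on $n$ and $T$ is not settled.

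## References

1. Petrik, M.: Statistically optimal combination of algorithms. SOFSEM (2005)
2. Petrik, M., Zilberstein, S.: Learning parallel portfolios of algorithms. Annals of Mathematics and Artificial Intelligence 48 (2006)
3. Sayag, T., Fine, S., Mansour, Y.: Combining multiple heuristics. STACS (2006)
4. Streeter, M., Golovin, D., Smith, S.F.: Combining multiple heuristics online. AAAI (2007)
5. Cesa-Bianchi, N., Lugosi, G., Stoltz, G.: Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory 51 (2005)
6. Streeter, M., Golovin, D.: An online algorithm for maximizing submodular functions. NIPS (2008)
7. Gagliolo, M., Schmidhuber, J.: Algorithm selection as a bandit problem with unbounded losses. arXiv:0807.1494 (2008)
8. Tornede, A., Bengs, V., Hüllermeier, E.: Machine learning for online algorithm selection under censored feedback. arXiv:2109.06234 (2021)
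9. Koolen, W.M., Warmuth, M.K., Kivinen, J.: Hedging structured concepts. COLT (2010)
10. Dani, V., Hayes, T.P., Kakade, S.M.: The price of bandit information for online optimization. NIPS (2007)
11. Kleinberg, R., Leighton, T.: The value of knowing a demand curve: Bounds on regret for online posted-price auctions. FOCS (2003)
12. Russo, D., Van Roy, B.: An information-theoretic analysis of Thompson sampling. Journal of Machine Learning Research 17 (2016)
13. Bubeck, S., Dekel, O., Koren, T., Peres, Y.: Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT (2015)
14. Lattimore, T., Szepesvári, C.: An information-theoretic approach to minimax regret in partial monitoring. COLT (2019)
15. Castiglioni, M., Lunghi, A., Marchesi, A.: The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. Preprint (2026)
16. Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., Leonardi, S.: Repeated bilateral trade against a smoothed adversary. COLT (2023)
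17. Bungartz, H.-J., Griebel, M.: Sparse grids. Acta Numerica 13 (2004)
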